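# Exact Inference for a Class of Recursive Relational Bayesian Networks over Infinite Trees and Infinitely Many Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

Queries to non-recursive relational Bayesian networks over infinitely many objects are decidable, whereas recursion along a successor function makes them undecidable in general. We extend the decidability theorem to a class of recursive networks whose domain consists of infinitely many objects and an infinite $k$-ary tree. Each relation has one node argument and any number of object arguments. Recursion follows a definable order in which nodes have finitely many predecessors, and it passes through quantified objects only for noisy relations. Over nodes only maxima are taken, and combination functions over objects are computable and preserve rationality. Queries may nest quantifiers over objects, nodes and sets of nodes, provided that no object quantifier governs a free variable for infinite sets. We show that every query probability is a computable algebraic number, which is rational for linear time ($k=1$). For $k\ge2$, lifting any one of four of the restrictions leads to undecidability.

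## 1 INTRODUCTION

A Bayesian network describes finitely many random variables. A relational Bayesian network (RBN; Jaeger 1997) describes random relations on a domain of any size, with one formula for each relation symbol. Two kinds of infinity arise in such models. The population of objects may be unbounded, and so may the time, or the genealogy, along which the objects evolve. Consider the rule

$$\textit{carries}(t',v)\stackrel{p}{\longleftarrow}\textit{carries}(t,v)\wedge \textit{child}(t,t'),$$

by which a strain $v$ passes from a host to each of its children with probability $p$. The question whether *some* strain survives *forever* involves both kinds.

Jaeger (1998a, Theorem 4.7 and Corollary 4.8) dealt with the first kind. In a non-recursive RBN on a countably infinite set, combination functions can be eliminated, and the probabilities of Boolean combinations of ground atoms can be computed. He also showed that recursive RBNs over the natural numbers can encode arithmetic. For the second kind, in the absence of objects, Niwiński, Parys and Skrzypczak (2023) compute the probability that a random labelled tree satisfies a sentence of monadic second-order logic (MSO).

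The two methods do not combine directly. The first needs tuples of objects to have finitely many types, but here each object carries an infinite labelled tree. Moreover, asking whether some object has a property amounts to asking whether that property has positive conditional probability. MSO with a quantifier for this purpose is undecidable (Mio, Skrzypczak & Michalewski 2018).

We prove a decidability theorem that covers both kinds of infinity together. It applies to the *tree networks* and *queries* of section 2, which obey the restrictions listed in the abstract. For these, theorem 4.6 computes every query probability exactly. It goes beyond Jaeger's theorem in admitting recursion, a structured domain, and quantification over time and sets of times. Corollary 4.7 shows that the evolution of any finitely many objects can be generated by a finite branching process that mentions no other object. Section 5 shows what happens when restrictions are lifted.

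The main new step is lemma 4.4. It eliminates an object quantifier by solving a minimization problem over the reals.

## 2 NETWORKS OVER TREES

### 2.1 THE BASIC FRAMEWORK

Fix $k\ge1$. The set of *nodes* is $T=\{1,\dots,k\}^*$, with root $\epsilon$. It is the Herbrand universe of one constant and $k$ unary function symbols. The set $D$ of *objects* is countably infinite. Every symbol $r$ of a finite vocabulary $S$ takes one node argument and $|r|\ge0$ object arguments.

We use variables $t,t'$ for nodes, $u,v,w,z$ for objects, $X,Y,W$ for *finite* sets of nodes, and $Z$ for *arbitrary* sets of nodes. Bold letters denote tuples.

**Definition 2.1** *Formulas* are built from the atoms $r(t,\boldsymbol v)$, $v=w$, $t=t'$, $t'=ti$, $t\in X$ and $t\in Z$ by Boolean connectives and quantifiers over all four kinds of variables. An object quantifier may be applied only to a formula with no free variable of kind $Z$. A *query* is a formula with no free variable of kind $Z$.

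Thus queries include all MSO sentences about the tree. They also include arbitrary nestings of quantifiers over objects, nodes and finite sets. The prefix order and each individual node are definable.

A *combination function* maps countable multisets over $[0,1]$ into $[0,1]$. We assume throughout that, on a multiset with finitely many distinct entries, all rational, its value is rational and computable from the entries and their multiplicities in $\mathbb N\cup\{\omega\}$. Noisy-or and maximum have this property.

**Definition 2.2** *Probability formulas* are formed as follows.

(i) A rational $q\in[0,1]$ is a probability formula.

(ii) So is the indicator $[\phi]$ of a query $\phi$ without free set variables.

(iii) If $F_1,F_2,F_3$ are probability formulas, so is $F_1F_2+(1-F_1)F_3$.

(iv) So is $\textit{comb}\{\!|F_1,\dots,F_l\mid\boldsymbol w;c|\!\}$, where $\boldsymbol w$ consists of object variables and $c$ is a Boolean combination of equalities between objects. Here *comb* is applied to the multiset with one entry for each $F_i$ and each value of $\boldsymbol w$ satisfying $c$.

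(v) So is $\max\{\!|F_1\mid t|\!\}$, the supremum over all nodes $t$.

### 2.2 RECURSIVE NETWORKS

**Definition 2.3** A *tree network* $N$ divides $S$ into a sequence of *layers*. Each layer has a linear order on its symbols and a strict partial order $\prec$ on $T$. The order $\prec$ is given by a query without relation symbols or object variables, and every node has finitely many $\prec$-predecessors. Within a layer, write $(t',r')\lhd(t,r)$ if $t'\prec t$, or if $t'=t$ and $r'$ comes before $r$.

Each symbol $r$ has a probability formula $F_r(t,\boldsymbol v)$, which never binds $t$ or $\boldsymbol v$ and satisfies two conditions.

**(R1)** $F_r$ contains no symbols of later layers. Symbols $r'$ of the layer of $r$ occur only in the guarded form $r'(t',\boldsymbol u)\wedge (t',r')\lhd(t,r)$. These occurrences are the *recursive atoms*.

**(R2)** If a recursive atom $r'(t',\boldsymbol u)$ contains an object variable outside $\boldsymbol v$, then $r'$ is *noisy*. This means that $F_{r'}$ has the form $G(1-\gamma)+(1-G)\gamma$ with a rational $0<\gamma\le1/2$.

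The usual choice for $\prec$ is the proper prefix order. The conditions on $\prec$ are decidable by Rabin's (1969) theorem. A non-recursive RBN is obtained by giving each symbol its own layer and reading $r(\boldsymbol v)$ as $r(\epsilon,\boldsymbol v)$.

Condition (R2) places no restriction on how an atom depends on the history of its own arguments, or on earlier layers. For instance, let contacts between pairs of people follow Markov chains. A person may then fall ill according to a noisy-or over all previously ill contacts, provided that illness is noisy.

**Example 2.4** Let $k=2$, let $0<p<1$ be rational, and let $t^-$ denote the parent of $t$. Omitting guards, put

$$F_{\textit{host}}(t)=\tfrac45\,[t=\epsilon\vee \textit{host}(t^-)],$$

$$F_{\textit{carries}}(t,v)=p\,[\textit{host}(t)\wedge(t=\epsilon\vee\textit{carries}(t^-,v))].$$

Survival of some strain is expressed by $\exists v\,\neg\exists X\,\forall t\,(\textit{carries}(t,v)\to t\in X)$.

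## 3 TREE DOMAINS: SEMANTICS

Take independent variables $U(r,t,\boldsymbol d)$, uniform on $[0,1)$, one for each ground atom. Define a structure $\mathscr M$ layer by layer, and within a layer by induction on $\lhd$:

$$\mathscr M\models r(t,\boldsymbol d)\quad\text{iff}\quad U(r,t,\boldsymbol d)<F_r(t,\boldsymbol d)[\mathscr M].\tag{1}$$

By (R1), the right side depends only on atoms already defined. We write $P^N(\phi)$ for the probability that $\mathscr M\models\phi$. All measures are completed, and the measurability of this event will follow from section 4. For non-recursive RBNs, (1) gives the distribution of Jaeger (1998a).

Two simpler kinds of random structure will serve as intermediaries.

**Definition 3.1** A *dice structure* has finitely many symbols $c$, each with one node argument and some object arguments. Each $c$ has a finite set of values with positive rational probabilities, and all $c(t,\boldsymbol d)$ are drawn independently. Queries about it use atoms $c(t,\boldsymbol v)=a$.

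A *branching process* labels $T$ from a finite set. The root label is drawn from a given distribution. Independently at each node, the $k$-tuple of labels of its children is drawn from a distribution determined by the node's label. The process is *algebraic* if all these probabilities are algebraic.

For a tuple $\boldsymbol d$ of $n\ge0$ distinct objects, let $\xi_{\boldsymbol d}(t)$ list all values $c(t,\boldsymbol u)$ with the entries of $\boldsymbol u$ taken from $\boldsymbol d$. Then $\xi_{\boldsymbol d}$ is an i.i.d. labelling of $T$ by a finite alphabet, and its law depends only on $n$. For $e\notin\boldsymbol d$ we have

$$\xi_{\boldsymbol de}=(\xi_{\boldsymbol d},\eta_{\boldsymbol d,e}),\tag{2}$$

where $\eta_{\boldsymbol d,e}$ collects the values involving $e$. As $e$ varies, the $\eta_{\boldsymbol d,e}$ are i.i.d. and independent of $\xi_{\boldsymbol d}$.

MSO-definable sets of labelled trees are universally measurable (Gogacz et al. 2017). We use the following result, stated for sentences by way of Rabin's translation into automata.

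**Theorem 3.2** (Niwiński, Parys & Skrzypczak 2023) The probability that the infinite binary tree, labelled by independent fair coins, satisfies a given MSO sentence is an algebraic number, computable from the sentence.

We shall need it for branching processes with irrational probabilities. The reduction uses the following coding. Choose $n+m$ distinct binary words of the same positive length. The first $n$ generate a definable copy of the $n$-ary tree. Below each node of the copy, the other $m$ words lead to $m$ spare subtrees, and all spare subtrees are disjoint. Sentences evaluated in the spare subtrees therefore supply independent coins at every node of the copy. A finite-valued variable is simulated by finitely many coins, whose biases are its successive conditional probabilities.

**Lemma 3.3** For every algebraic $\alpha\in[0,1]$ one can compute an MSO sentence with probability $\alpha$ in the setting of theorem 3.2.

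**Proof:** If $\alpha$ is rational, compare the bits on the leftmost branch with the eventually periodic binary expansion of $\alpha$.

Otherwise choose rationals $0\le a<\alpha<b\le1$ such that $\alpha$ is the only root in $[a,b]$ of its minimal polynomial $g$. The root is simple, so after a change of sign $g(a)>0>g(b)$. For a small rational $\zeta>0$, the polynomial

$$f(x)=x+\zeta\,g(a+(b-a)x)$$

has $f'>0$ on $[0,1]$, $f(0)>0$ and $f(1)<1$. Its only fixed point in $[0,1]$ is $\beta=(\alpha-a)/(b-a)$.

A polynomial that is positive on $[0,1]$ has nonnegative Bernstein coefficients in every large degree. Applying this to $f'$, we find $n$ and rationals $0<c_0\le\dots\le c_n<1$ with

$$f(x)=\sum_{j}c_j\binom nj x^j(1-x)^{n-j}.$$

Give the nodes of the $n$-ary tree independent thresholds $\theta(t)\in\{0,\dots,n+1\}$ with $P(\theta(t)\le j)=c_j$ for $j\le n$. Call the root *active* if it belongs to a finite set in which each node $t$ has at least $\theta(t)$ children in the set. Such a set exists within the first $m$ levels with probability $f^m(0)$. Hence the root is active with probability $\beta$.

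Now answer "true" with probability $a$, answer whether the root is active with probability $b-a$, and otherwise answer "false". All choices have rational probabilities, so the coding expresses this experiment in MSO. It succeeds with probability $\alpha$. □

**Lemma 3.4** The probability that an algebraic branching process satisfies an MSO sentence is a computable algebraic number.

**Proof:** Use the coding and lemma 3.3 to draw a root label and, at each node of a copy of $T$, one tuple of child labels for each possible label of that node. The resulting label of a node is determined along the finite path leading to it, and so is MSO-definable. Relativize the sentence to this labelling and apply theorem 3.2. □

## 4 TREE DOMAINS: INFERENCE

Example 2.4 shows what has to be done. Given the coins that decide on hosts, the strains are independent. So, almost surely, some strain survives exactly when a single strain has positive conditional probability of survival. This condition holds for a tree iff the coin at its root succeeds and the condition holds for one of the two subtrees. Its probability $x$ therefore satisfies

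$$x=\tfrac45\bigl(1-(1-x)^2\bigr),$$

so $x=0$ or $x=3/4$. A single strain forms a Galton–Watson process with mean $8p/5$. Thus $x=3/4$ if $p>5/8$, and $x=0$ otherwise.

The recursion is the same for all $p$, and the difficulty lies in choosing among its solutions. We now develop a general way to make this choice.

### 4.1 ALMOST SURE PROPERTIES

Let $\xi$ be an i.i.d. labelling of $T$ by a finite alphabet $A$, with positive rational letter probabilities $\pi(a)$. Write $\xi^t$ for its subtree at $t$. A tuple $\boldsymbol X$ of $m$ finite sets is viewed as a labelling by $\{0,1\}^m$, with subtrees $\boldsymbol X^t$. Node variables are treated as singleton sets.

**Definition 4.1** An *automaton* is a map $\delta:A\times\{0,1\}^m\times Q^k\to Q$ with $Q$ finite. A *solution* of $\delta$ is a family of measurable $Q$-valued functions $h(\cdot,\boldsymbol X)$ such that, for each $\boldsymbol X$, almost surely

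$$h(\xi,\boldsymbol X)=\delta\bigl(\xi(\epsilon),\boldsymbol X(\epsilon),h(\xi^1,\boldsymbol X^1),\dots,h(\xi^k,\boldsymbol X^k)\bigr).\tag{3}$$

Write $h_0$ for $h$ with all sets empty, and $\delta_0$ for $\delta$ with all $m$ bits zero. The *law* of $h$ is the distribution of $h_0(\xi)$, and $L(\delta)$ is the set of laws of solutions.

A *presentation* of a property $\Pi(\xi,\boldsymbol X)$ consists of an automaton $\delta$, the law $\mu$ of a solution $h$, and a set $Q_+\subseteq Q$. We require that $\mu$ be algebraic and that almost surely, for all $\boldsymbol X$, $\Pi(\xi,\boldsymbol X)$ holds iff $h(\xi,\boldsymbol X)\in Q_+$.

By countability, (3) holds almost surely at all nodes and for all $\boldsymbol X$ at once. Since the sets are finite, $h_0$ determines $h$. Conversely, any measurable $h_0$ that satisfies the recursion for $\delta_0$ extends to a solution.

Parts (a), (b) and (d) of the next lemma adapt known facts about recursive tree processes (Aldous & Bandyopadhyay 2005, Theorem 11; Johnson, Podder & Skerman 2020, Propositions 1.6 and 2.1).

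**Lemma 4.2**

(a) Solutions of $\delta$ with the same law agree almost surely. If letters are pairs and $\delta$ ignores their second components, then so does every solution, almost surely.

(b) One can compute a first-order formula over the real field that defines $L(\delta)$.

(c) If $k=1$, every element of $L(\delta)$ is rational.

(d) If $h$ has algebraic law $\mu$, then $\ell(t)=(\xi(t),h_0(\xi^{t1}),\dots,h_0(\xi^{tk}))$ is an algebraic branching process, computable from $\delta$ and $\mu$.

**Proof:** For distributions $p_1,\dots,p_k$ on $Q$, let $\delta_a(p_1,\dots,p_k)$ be the law of $\delta_0(a,q_1,\dots,q_k)$ for independent $q_i\sim p_i$. Call $\mu$ a *fixed point* of $\delta$ if $\mu=\sum_a\pi(a)\delta_a(\mu,\dots,\mu)$. The law of a solution is a fixed point.

For a fixed point $\mu$, put

$$p_0^\mu=\mu,\qquad p_{n+1}^\mu(\xi)=\delta_{\xi(\epsilon)}\bigl(p_n^\mu(\xi^1),\dots,p_n^\mu(\xi^k)\bigr).$$

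By multilinearity of $\delta_a$, this is a bounded martingale with respect to the first $n$ levels of $\xi$. Its limit $p^\mu$ has mean $\mu$ and almost surely satisfies

$$p^\mu(\xi)=\delta_{\xi(\epsilon)}\bigl(p^\mu(\xi^1),\dots,p^\mu(\xi^k)\bigr).\tag{4}$$

(a) If $h$ has law $\mu$, then $p_n^\mu$ is the conditional law of $h_0$ given the first $n$ levels. By Lévy's theorem, $p^\mu$ is the point mass at $h_0$. Both assertions follow.

(b) Let $\delta\times\delta$ run two copies of $\delta$ on the same input. We claim that $\mu\in L(\delta)$ iff $\mu$ is a fixed point and every fixed point $\nu$ of $\delta\times\delta$ with both marginals $\mu$ is concentrated on the diagonal. This condition is first-order.

Suppose that $\mu$ is the law of $h$, and take such a $\nu$. Both marginals of $p^\nu$ equal $p^\mu$, the point mass at $h_0$. Hence $p^\nu$ and its mean $\nu$ are diagonal.

Conversely, suppose that the condition holds. By (4) and independence of the subtrees, $\nu=E(p^\mu\otimes p^\mu)$ is a fixed point of $\delta\times\delta$ with marginals $\mu$. It is diagonal, so $E\sum_qp^\mu(q)^2=1$. Thus $p^\mu$ is almost surely a point mass, and by (4) its location is a solution with law $\mu$.

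(c) Here $\mu$ is stationary for the rational Markov chain $q\mapsto\delta_0(a,q)$, $a\sim\pi$. Its support consists of recurrent states. So for every $t$, the states $h_0(\xi)$ and $h_0(\xi^t)$ almost surely lie in the same closed class. By Kolmogorov's zero-one law this class is constant. Hence $\mu$ is the unique stationary distribution of an irreducible rational chain, and is rational.

(d) Give the label $(a,\boldsymbol q)$ the weight $\pi(a)\prod_i\mu(q_i)$, and draw the root label by weight. Draw the children of a node labelled $(a,\boldsymbol q)$ independently, the $i$-th by weight conditioned on $\delta_0$ mapping its label to $q_i$. The normalizing factor is $\mu(q_i)$.

For a consistent labelling down to depth $n$, the probabilities telescope. What remains is the product of $\pi$ over its letters and of $\mu$ over the states at depth $n+1$. This is also its probability under $\ell$. □

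By Tarski (1951), a point uniquely specified by a first-order formula over the real field, with algebraic parameters, has computable algebraic coordinates. In particular, the joint law of solutions with given algebraic laws is computable. By (a), it is the only element of $L(\delta_1\times\dots\times\delta_l)$ with those marginals.

**Lemma 4.3** Let presentations of $\Pi_1,\dots,\Pi_l$ be given. Let $\theta(\boldsymbol X)$ be an MSO formula about $\xi$ that may use the $\Pi_j$ as additional atoms, applied to free or bound finite-set variables. Then one can compute a presentation of $\theta$.

**Proof:** Let $h$ be the product of the given solutions. Compute its law, and form $\ell$ as in lemma 4.2(d).

Almost surely, each $\Pi_j$ is defined in $\ell$ by an MSO formula. The formula says that some nonempty finite prefix-closed set containing the arguments can be labelled by states, in accordance with $\delta_j$, with an accepting state at the root. Children outside the set receive the states recorded in $\ell$. So $\theta$ is almost surely equivalent, for all $\boldsymbol X$, to an ordinary MSO sentence about the labelled tree $(\ell,\boldsymbol X)$. Let $\rho$ be its quantifier rank.

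We use the composition theorem (Shelah 1975; Gurevich 1985). It provides a computable finite list of MSO sentences, the *$\rho$-types*, such that each labelled tree satisfies exactly one. The type effectively decides all sentences of rank $\rho$. It is a computable function of the root label and the types of the $k$ subtrees.

It follows that the pair formed by $h_0(\xi)$ and the $\rho$-type of $(\ell,\boldsymbol X)$ is a solution of a computable automaton, and that this pair determines $\theta$. When the sets are empty, both components are MSO-definable from $\ell$. Their joint law is computed by lemmas 4.2(d) and 3.4. □

We now come to the choice of solution illustrated by the example.

**Lemma 4.4** Let $\xi$ and $\eta$ be independent i.i.d. labellings by $A$ and $B$, with positive rational letter probabilities. From a presentation of $\Pi(\xi,\eta,\boldsymbol X)$ one can compute a presentation, over $\xi$, of the property

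$$P_\eta\bigl(\Pi(\xi,\eta,\boldsymbol X)\bigr)>0.$$

**Proof:** Let $(\delta,\mu,Q_+)$ be the presentation and $h$ its solution. Put

$$g(\xi,\boldsymbol X)=\{q\in Q\mid P_\eta(h(\xi,\eta,\boldsymbol X)=q)>0\}.$$

The required property is $g(\xi,\boldsymbol X)\cap Q_+\ne\emptyset$. The variables $\eta(\epsilon),\eta^1,\dots,\eta^k$ are independent, and each letter of $B$ has positive probability. By (3) and Fubini's theorem, $g$ is therefore a solution of the automaton

$$\hat\delta(a,x,R_1,\dots,R_k)=\{\delta((a,b),x,q_1,\dots,q_k)\mid b\in B,\ q_i\in R_i\},$$

whose states are subsets of $Q$. It remains to find the law of $g$.

Regard $\hat\delta$ as an automaton over $A\times B$ that ignores $B$. Let $K$ be the set of $\lambda\in L(\delta\times\hat\delta)$ that have first marginal $\mu$ and are concentrated on pairs $(q,R)$ with $q\in R$. By Fubini's theorem $h_0\in g_0$ almost surely, so the law of $(h,g)$ belongs to $K$.

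Let $\lambda\in K$ be the law of a solution $(h',g')$. By lemma 4.2(a), almost surely $h'=h$ and $g'$ depends only on $\xi$. Thus, for almost every $\xi$, the set $g_0'(\xi)$ contains $h_0(\xi,\eta)$ for almost every $\eta$. It then contains every state of positive conditional probability:

$$g_0(\xi)\subseteq g'_0(\xi)\quad\text{almost surely.}$$

Hence $E|g_0'|\ge E|g_0|$, with equality only if $g_0'=g_0$ almost surely. The law of $(h,g)$ is therefore the *unique* minimizer on $K$ of

$$\sum_{q,R}\lambda(q,R)\,|R|.$$

By lemma 4.2(b), this specifies it by a first-order formula over the reals with algebraic parameters. We compute it and take its second marginal. □

**Theorem 4.5** Let a dice structure be given.

(a) For every query $\phi(\boldsymbol v,\boldsymbol X)$ one can compute a presentation that, for each tuple $\boldsymbol d$ of distinct objects, presents $\phi(\boldsymbol d,\boldsymbol X)$ over $\xi_{\boldsymbol d}$.

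(b) Almost surely, for all queries $\psi$ and all $\boldsymbol d,\boldsymbol X$, the set of $e\notin\boldsymbol d$ satisfying $\psi(\boldsymbol d,e,\boldsymbol X)$ is empty or infinite.

**Proof:** We prove (a) by induction on the nesting depth of object quantifiers. Equalities between the variables $\boldsymbol v$ have known truth values. So $\phi$ is an MSO formula about $\xi_{\boldsymbol d}$ whose additional atoms are its outermost subformulas of the form $\exists w\,\psi$. By definition 2.1, these have no free variable of kind $Z$. By lemma 4.3 it suffices to present each of them.

Witnesses in $\boldsymbol d$ are covered by the induction hypothesis, applied to $\psi$ with some $v_i$ substituted for $w$. For $e\notin\boldsymbol d$, the induction hypothesis and (2) make $\psi(\boldsymbol d,e,\boldsymbol X)$ almost surely equivalent to a presented property $\Pi(\xi_{\boldsymbol d},\eta_{\boldsymbol d,e},\boldsymbol X)$.

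Fix $\boldsymbol X$ and condition on $\xi_{\boldsymbol d}$. As $e$ varies, these events are independent and have a common probability. Almost surely, none occurs if this probability is zero, and infinitely many occur otherwise. There are only countably many $\boldsymbol X$, so lemma 4.4 presents the existence of a witness outside $\boldsymbol d$. Lemma 4.3 supplies the disjunction of the cases.

The same dichotomy proves (b), since there are countably many $\psi,\boldsymbol d,\boldsymbol X$. Repetitions in $\boldsymbol d$ are removed by identifying variables. □

### 4.2 COMPUTING THE PROBABILITIES

We can now eliminate recursion and combination functions together.

**Theorem 4.6** Let $N$ be a tree network.

(i) One can compute a dice structure and queries $\psi_r(t,\boldsymbol v)$ about it, for $r\in S$, with the following property. The dice can be realized as functions of the variables $U$ so that almost surely, for all ground atoms, $\mathscr M\models r(t,\boldsymbol d)$ iff $\psi_r(t,\boldsymbol d)$ holds.

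(ii) For every query $\phi(\boldsymbol v)$ and every tuple $\boldsymbol d$ of objects, $P^N(\phi(\boldsymbol d))$ is an algebraic number, computable from $N$, $\phi$ and $\boldsymbol d$. It is rational if $k=1$.

In particular, one can decide whether two queries are equally probable, and compute probabilities conditional on any query of positive probability. The theorem also yields a finite description of the evolution of given objects.

**Corollary 4.7**

(a) For every tree network and tuple $\boldsymbol d$ one can compute an algebraic branching process and a map on its labels such that the image of the process has the law of $t\mapsto(r(t,\boldsymbol u))_{r\in S,\,\boldsymbol u\subseteq\boldsymbol d}$.

(b) The probabilities of queries to tree networks are exactly the rationals in $[0,1]$ if $k=1$, and exactly the algebraic numbers in $[0,1]$ if $k\ge2$.

**Proof:** (a) Present each $\psi_r(t,\boldsymbol u)$ over $\xi=\xi_{\boldsymbol d}$ by theorem 4.5, with parameter $\{t\}$. Let $h$ and $\delta$ be the product solution and automaton. Write $\ell(t)=(a,q_1,\dots,q_k)$, and define maps $\kappa_t:Q\to Q$ by $\kappa_\epsilon=\mathrm{id}$ and

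$$\kappa_{ti}(q)=\kappa_t\bigl(\delta_0(a,q_1,\dots,q_{i-1},q,q_{i+1},\dots,q_k)\bigr).$$

By lemma 4.2(d), $(\ell(t),\kappa_t)$ is an algebraic branching process. Its label at $t$ determines $h(\xi,\{t\})=\kappa_t(\delta(a,1,q_1,\dots,q_k))$, and hence all the atoms in question.

(b) One inclusion is theorem 4.6(ii). For the other, use a constant probability formula if $k=1$, and lemma 3.3 on the subtree $\{1,2\}^*$ if $k\ge2$. □

**Proof of theorem 4.6:** Given (i), substitute the $\psi_r$ into $\phi$. The result is a query about the dice. After identifying variables that denote the same object, theorem 4.5 presents it by some $(\delta,\mu,Q_+)$, and its probability is $\mu(Q_+)$. With lemma 4.2(c) this proves (ii).

We prove (i) by induction on the layers. Suppose that the structure $\mathscr M_0$ on the earlier layers is almost surely defined by queries from dice that depend only on the variables $U$ of those layers. Then theorem 4.5(b) holds for queries about $\mathscr M_0$. Consider the next layer.

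*Step 1: an event of probability one.* An atom of a noisy symbol is *forced true* if its variable $U$ is less than $\gamma$, and *forced false* if $U\ge1-\gamma$. Its probability formula takes values in $[\gamma,1-\gamma]$, so by (1) a forced value is its actual value.

A *pattern* over $\boldsymbol d$ assigns truth values to finitely many atoms $r'(t',\boldsymbol u)$. Here $r'$ is a noisy symbol of the layer, and $\boldsymbol u$ is a tuple over $\boldsymbol d$ and a placeholder $w$, in which $w$ occurs. Let $\Gamma$ be the event that $\mathscr M_0$ is defined by its queries and the following holds:

> Whenever a query about $\mathscr M_0$, with parameters $\boldsymbol d,\boldsymbol X$, is satisfied by some $e\notin\boldsymbol d$, every pattern over $\boldsymbol d$ is forced at $w=e$ for infinitely many such $e$.

Almost surely there are infinitely many such $e$ to begin with. For distinct $e$, forcing the pattern involves disjoint sets of variables $U$, independent of $\mathscr M_0$, and has the same positive probability. There are countably many requirements, so $\Gamma$ has probability one.

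*Step 2: removing recursive atoms from object quantifiers.* Fix a symbol $r$ of the layer, with probability formula $F_r(t,\boldsymbol v)$. Call a formula *permitted* if it does not bind $t$ or $\boldsymbol v$ and obeys (R1) and (R2).

Let $\boldsymbol z\supseteq\boldsymbol v$ list the object variables in scope. Introduce a finite-set variable $Y_{r',\boldsymbol u}$ for each symbol $r'$ of the layer and each $|r'|$-tuple $\boldsymbol u$ over $\boldsymbol z$, where $\boldsymbol u$ must be over $\boldsymbol v$ unless $r'$ is noisy. Its *true value* is the finite set

$$\{t'\mid (t',r')\lhd(t,r)\text{ and }\mathscr M\models r'(t',\boldsymbol u)\}.$$

For each permitted $\phi$ we construct a formula $\phi^\circ$ about $\mathscr M_0$, with no new free variable of kind $Z$. On $\Gamma$ it will be equivalent to $\phi$ when the $Y$'s have their true values.

A recursive atom becomes $t'\in Y_{r',\boldsymbol u}$, and other atoms are unchanged. The translation commutes with connectives and with quantifiers over nodes and sets, because these do not affect the true values.

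Consider $\exists w\,\phi$ with $w$ not in $\boldsymbol z$. Witnesses among $\boldsymbol z$ are expressed by substituting each $z_i$ for $w$ in $\phi^\circ$, including in the indices of the $Y$'s. For the other witnesses, let $\boldsymbol Y^w$ consist of the variables whose index contains $w$. Their symbols are all noisy. Let $\mathrm{Adm}$ say two things about these variables:

- each $Y_{r',\boldsymbol u}$ contains only nodes $t'$ with $(t',r')\lhd(t,r)$;
- $Y_{r',\boldsymbol u}=Y_{r',\boldsymbol u'}$ whenever $\boldsymbol u$ and $\boldsymbol u'$ denote the same tuple.

We express the existence of a witness outside $\boldsymbol z$ by

$$\exists w\,\bigl(w\notin\boldsymbol z\wedge\exists\boldsymbol Y^w(\mathrm{Adm}\wedge\phi^\circ)\bigr).\tag{5}$$

If there is such a witness, the true values satisfy (5). Conversely, suppose that (5) holds, and fix suitable values of $\boldsymbol Y^w$. By $\mathrm{Adm}$ they describe a consistent pattern on all the relevant atoms at $\lhd$-predecessors of $(t,r)$, of which there are finitely many. On $\Gamma$, infinitely many $e$ satisfy $\phi^\circ$ with these values and have the pattern forced. For each such $e$, the fixed values are the true ones, while the remaining $Y$'s do not depend on $e$. So each such $e$ satisfies $\phi$.

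This completes the translation. It also proves:

$(*)$ On $\Gamma$, a permitted query with a witness $w$ outside $\boldsymbol z$ has infinitely many.

*Step 3: removing combination functions.* For each probability subformula $F$ of $F_r$ we compute a *table*. It consists of finitely many distinct rationals $q_j$ and permitted queries $\phi_j$ such that, on $\Gamma$ and under every assignment, exactly one $\phi_j$ holds and $F=q_j$.

Cases (i)–(iii) of definition 2.2 are immediate. In case (v), the value is the largest $q_j$ whose query holds at some node.

In case (iv), fix $F_i$ and a value $q$ from its table. The tuples $\boldsymbol w$ that satisfy $c$ and give $F_i=q$ are defined by a permitted query. If one of them has an entry outside $\boldsymbol z$, apply $(*)$ to the projection onto that entry. It follows that there are infinitely many such tuples. Otherwise they all lie over $\boldsymbol z$, and their number is bounded by the number of $|\boldsymbol w|$-tuples over $\boldsymbol z$. Permitted queries distinguish these cases and each of the finite counts. So there are finitely many possible multisets, each described by a permitted query. Evaluating *comb* on each gives the table.

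*Step 4: removing recursion.* Let $(q_j,\phi_j)_j$ be the table of $F_r$. The $q_j$ cut $[0,1)$ into finitely many half-open intervals. Let a new die $c_r(t,\boldsymbol d)$ record the interval containing $U(r,t,\boldsymbol d)$. On $\Gamma$, by (1), $r(t,\boldsymbol v)$ is equivalent to

$$\chi_r(t,\boldsymbol v,\boldsymbol Y):\equiv\bigvee_j\bigl(\phi_j^\circ\wedge U(r,t,\boldsymbol v)<q_j\bigr)$$

at the true values of $\boldsymbol Y$. The inequality is a condition on $c_r$. After replacing earlier symbols by their definitions, $\chi_r$ is thus a query about the dice. The indices of its free variables $\boldsymbol Y$ involve only $\boldsymbol v$.

Let $\psi_r(t,\boldsymbol v)$ say that there are finite sets $W_{r',\boldsymbol u}$, for $r'$ in the layer and $\boldsymbol u$ over $\boldsymbol v$, such that $t\in W_{r,\boldsymbol v}$ and, for all $t'\preceq t$ and all $r',\boldsymbol u$,

$$t'\in W_{r',\boldsymbol u}\iff\chi_{r'}(t',\boldsymbol u,\boldsymbol Y).$$

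Here each $Y$ is interpreted by the corresponding $W$, restricted to the $\lhd$-predecessors of $(t',r')$.

On $\Gamma$, the restriction of $\mathscr M$ to the finite set $\{t'\mid t'\preceq t\}$ satisfies these equivalences. By induction on $\lhd$, any family satisfying them agrees with $\mathscr M$ on that set. Hence $\psi_r$ defines $r$. □

## 5 TREE DOMAINS: LIMITS OF DECIDABILITY

We now examine four of the restrictions separately.

**Theorem 5.1** Under any one of the following relaxations, no algorithm halts on all networks and queries and distinguishes probability 1 from probability 0.

(a) A symbol may have two node arguments.

(b) Object quantifiers may be applied to formulas with free variables of kind $Z$.

(c) Condition (R2) is dropped.

(d) Noisy-or may bind a node variable, and $k\ge2$.

**Proof:** For (a) and (b) we use Trakhtenbrot's theorem in the following form (see Börger, Grädel & Gurevich 1997). Among first-order sentences $\sigma$ about one binary relation, those with a finite model are recursively inseparable from the unsatisfiable ones. Note that a binary relation given by fair coins on a countably infinite set almost surely contains every finite binary relation as an induced substructure.

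(a) Put such a relation on $T$, and ask whether $\sigma$ holds on some nonempty finite set of nodes. The probability is 1 if $\sigma$ has a finite model, and 0 if $\sigma$ is unsatisfiable.

(b) Put such a relation on $D$, and add fair coins $r(t,v)$. Let

$$D_Z=\{v\mid\forall t\,(t\in Z\to r(t,v))\}.$$

Almost surely every finite nonempty $B\subseteq D$ equals $D_Z$ for $Z=\{t\mid r(t,b)\text{ for all }b\in B\}$. Indeed, each $v\notin B$ almost surely fails $r$ at some node of this $Z$. Ask whether $\sigma$ holds on some nonempty $D_Z$, and conclude as in (a).

(c) Code the configurations of a Turing machine by finite words in the usual way. Let each object spell a word along the branch $1^*$, by independent random letters up to the first end marker. Almost surely every word is spelled by some object. Queries $\textit{init}(v)$, $\textit{halt}(v)$ and $\textit{step}(w,v)$ express that words are initial, halting, or successive configurations. With $\prec$ the proper prefix order, put

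$$F_{\textit{reach}}(t,v)=[\textit{init}(v)\vee\exists t'\exists w\,(\textit{reach}(t',w)\wedge t'\prec t\wedge\textit{step}(w,v))].$$

Then $\exists t\exists v\,(\textit{reach}(t,v)\wedge\textit{halt}(v))$ has probability 1 if the machine halts, and 0 otherwise.

(d) Take fair coins $c(t,v)$, and let $n(v)$ be the least $n$ with $c(1^n,v)$. Almost surely this maps $D$ onto $\mathbb N$. One minus the noisy-or of a value $1/2$ for each node $1^j$ with $j<n(v)$ equals $2^{-n(v)}$. So we can put

$$F_r(t,u,v,w)=\tfrac12\,2^{-n(u)}2^{-n(v)}+\tfrac12\bigl(1-2^{-n(w)}\bigr).$$

This value exceeds $1/2$ iff $n(u)+n(v)<n(w)$.

Site percolation on the binary tree almost surely has an infinite open path if its parameter exceeds $1/2$, and almost surely has none otherwise. The existence of such a path for $r(\cdot,u,v,w)$ in $\{1,2\}^*$ is a query. Thus a query almost surely defines the relation $x+y<z$, and hence addition, on the branch $1^*$. Finite-set quantifiers then define divisibility, and addition and divisibility define multiplication. Every sentence of arithmetic therefore translates into a query whose probability is its truth value. □

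## 6 RELATED WORK AND CONCLUSION

The closest results are the theorem of Jaeger (1998a) and theorem 3.2. Theorem 4.6 extends the decidability statement of the former, under the assumption on combination functions made in section 2.1. It uses the latter and extends it by quantification over objects. The argument that infinitely many independent trials realize every possibility is the one behind Jaeger's extension axioms. Rationality for linear time without objects goes back to Courcoubetis and Yannakakis (1995).

Other work on recursive relational models addresses finite domains (Jaeger 2001) or approximate inference (Pfeffer & Koller 2000; Sanghai, Domingos & Weld 2005). The elimination theorems of Jaeger (1998b), Koponen and Weitkämper (2023) and Koponen (2024) concern non-recursive networks on growing finite domains, in the last case with a built-in structure of bounded degree. They also treat averages, which we do not, and we make no claim about limits of finite populations.

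Several tools are borrowed. The separation of a model into independent choices and deterministic definitions follows Poole (1993). The criterion in lemma 4.2(b) is the bivariate uniqueness of Aldous and Bandyopadhyay (2005). Lemma 3.3 is in the spirit of the coin simulations of Mossel and Peres (2005). Theorem 5.1(a) follows an idea of Compton, Henson and Shelah (1987), and part (c) is the usual encoding of computations by iterated regular relations.

Lemma 4.4 handles a form of the measure quantifier that Mio, Skrzypczak and Michalewski (2018) proved undecidable in general. The difference is that its infinite parameters are random, so that null sets of parameters may be ignored. To our knowledge, its characterization of conditional supports by minimization is new, as is the resulting decision procedure for recursive networks with quantification over both time and infinitely many objects.

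Since queries include the weak monadic theory of successor, the procedure admits no elementary time bound. We leave open the complexity of smaller fragments, and whether noisy-or over nodes can be allowed when $k=1$.

## References

Aldous, D. J. & Bandyopadhyay, A. (2005), 'A survey of max-type recursive distributional equations', *Annals of Applied Probability* **15**, 1047–1110.

Börger, E., Grädel, E. & Gurevich, Y. (1997), *The Classical Decision Problem*, Springer.

Compton, K. J., Henson, C. W. & Shelah, S. (1987), 'Nonconvergence, undecidability, and intractability in asymptotic problems', *Annals of Pure and Applied Logic* **36**, 207–224.

Courcoubetis, C. & Yannakakis, M. (1995), 'The complexity of probabilistic verification', *Journal of the ACM* **42**, 857–907.

Gogacz, T., Michalewski, H., Mio, M. & Skrzypczak, M. (2017), 'Measure properties of regular sets of trees', *Information and Computation* **256**, 108–130.

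Gurevich, Y. (1985), Monadic second-order theories, *in* 'Model-Theoretic Logics', Springer, pp. 479–506.

Jaeger, M. (1997), Relational Bayesian networks, *in* 'Proceedings of UAI-97'.

Jaeger, M. (1998a), Reasoning about infinite random structures with relational Bayesian networks, *in* 'Proceedings of KR-98'.

Jaeger, M. (1998b), Convergence results for relational Bayesian networks, *in* 'Proceedings of LICS-98'.

Jaeger, M. (2001), 'Complex probabilistic modeling with recursive relational Bayesian networks', *Annals of Mathematics and Artificial Intelligence* **32**, 179–220.

Johnson, T., Podder, M. & Skerman, F. (2020), 'Random tree recursions: which fixed points correspond to tangible sets of trees?', *Random Structures & Algorithms* **56**. arXiv:1808.03019.

Koponen, V. (2024), 'Random expansions of finite structures with bounded degree', arXiv:2401.04802.

Koponen, V. & Weitkämper, F. (2023), 'Asymptotic elimination of partially continuous aggregation functions in directed graphical models', *Information and Computation* **293**.

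Mio, M., Skrzypczak, M. & Michalewski, H. (2018), 'Monadic second order logic with measure and category quantifiers', *Logical Methods in Computer Science* **14**(2).

Mossel, E. & Peres, Y. (2005), 'New coins from old: computing with unknown bias', *Combinatorica* **25**, 707–724.

Niwiński, D., Parys, P. & Skrzypczak, M. (2023), The probabilistic Rabin tree theorem, *in* 'Proceedings of LICS 2023'. Full version: 'On the computability of measures of regular sets of infinite trees', arXiv:2304.12158.

Pfeffer, A. & Koller, D. (2000), Semantics and inference for recursive probability models, *in* 'Proceedings of AAAI-2000'.

Poole, D. (1993), 'Probabilistic Horn abduction and Bayesian networks', *Artificial Intelligence* **64**, 81–129.

Rabin, M. O. (1969), 'Decidability of second-order theories and automata on infinite trees', *Transactions of the AMS* **141**, 1–35.

Sanghai, S., Domingos, P. & Weld, D. (2005), 'Relational dynamic Bayesian networks', *Journal of Artificial Intelligence Research* **24**, 759–797.

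Shelah, S. (1975), 'The monadic theory of order', *Annals of Mathematics* **102**, 379–419.

Tarski, A. (1951), *A Decision Method for Elementary Algebra and Geometry*, University of California Press.
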